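\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem*{thmA}{Theorem A}
\newtheorem*{thmB}{Theorem B}
\numberwithin{equation}{section}

\newcommand\bE{\mathbb{E}}
\newcommand\bR{\mathbb{R}}
\newcommand\cO{\mathcal{O}}
\newcommand\cE{\mathcal{E}}
\newcommand\cI{\mathcal{I}}
\newcommand\cK{\mathcal{K}}
\newcommand\cN{\mathcal{N}}
\newcommand\eps{\varepsilon}

\begin{document}

\title[Speed and damping under multiplicative noise]
{Estimating Speed and Damping in the Wave Equation with Multiplicative Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{Primary 62F12; Secondary 60H15, 62M05}
\keywords{Hyperbolic Anderson model, spectral estimator, stable convergence}

\begin{abstract}
Speed and damping are estimated from the first $N$ spatial Fourier coefficients of the solution of a nonlinear one-dimensional wave equation with multiplicative space-time white noise. The observation time is fixed, and neither the nonlinearity nor the noise amplitude is known. A weighted estimator is shown to be strongly consistent and, for non-degenerate noise, asymptotically mixed normal, with the rates $N^{3/2}$ and $N^{1/2}$ known in the linear additive case. Zeros of the amplitude make the same estimator converge faster. In the hyperbolic Anderson model it attains all polynomial rates below $N^{7/4}$ and $N^{3/4}$.
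\end{abstract}

\maketitle

\section{Introduction}

Let $u$ solve the equation
\begin{equation}\label{eq}
u_{tt}=\theta_1u_{xx}+\theta_2u_t+F+\sigma\dot W,\qquad 0<t<T,\ 0<x<\pi,
\end{equation}
with zero Dirichlet boundary conditions. Here $\dot W$ is space-time white noise, and $F,\sigma$ are unknown predictable random fields, for example $F=f(u)$ and $\sigma=g(u)$. Write
$$
u(t,x)=\sum_{k\ge1}u_k(t)h_k(x),\qquad h_k(x)=\sqrt{2/\pi}\,\sin(kx).
$$
The problem is to estimate $\theta=(\theta_1,\theta_2)^\top\in(0,\infty)\times\bR$ from the trajectories of $u_1,\dots,u_N$ on $[0,T]$, as $N\to\infty$.

This observation scheme goes back to Huebner, Khasminskii, and Rozovskii \cite{HKR}. For $F=0$ and $\sigma=1$, Liu and Lototsky \cite{LL} proved that the maximum likelihood estimator is strongly consistent and asymptotically normal, with normalizing matrix
$$
D_N=\operatorname{diag}(N^{3/2},N^{1/2}).
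$$
Later work covers general diagonalizable equations \cite{LL2}, normal approximation and time discretization \cite{DP}, fractional noise \cite{PR}, local measurements \cite{TZ,Z}, and grid observations \cite{TTZ}. The theorems in these papers concern linear equations with additive noise. For wave equations with multiplicative noise, the results we know of, such as \cite{LW,RW}, estimate the intensity of the noise.

With a variable amplitude $\sigma$, the processes $u_k$ are in general neither independent nor Gaussian, and no finite collection of them satisfies a closed system. The closest work on this difficulty is by Jan\'ak and Rei\ss\ \cite{JR}, for one local measurement of the heat equation. They weight the observations by the inverse of the observed squared volatility plus a small constant, which reduces the limiting variance and leaves the rate unchanged. We use a matrix version of their idea. Cialenco and Lototsky \cite{CL} showed that multiplicative noise can even permit exact recovery, but for diagonalizable parabolic equations, which excludes space-time white noise.

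Our results can be summarized in one statement.

\begin{theorem}\label{th:intro}
Suppose that, with probability one, $\sigma$ is bounded and not almost everywhere zero, $F=\sigma b$ with $b$ square-integrable, and the initial data have finite energy. There is an estimator $\hat\theta_N$, requiring no knowledge of $F$ or $\sigma$ and equal to the estimator of \cite{LL} when $\sigma$ is constant, with the following properties.
\begin{enumerate}
\item With probability one, $D_N(\hat\theta_N-\theta)=O(\log N)$.
\item If $1/\sigma\in L_q$ for some $q>2$, then $D_N(\hat\theta_N-\theta)$ is asymptotically mixed normal, with an explicit covariance. For $F=0$ and non-random $\sigma$ and initial data, the estimator is efficient.
\item If $\sigma$ has zeros of type $(\alpha,\beta)$ (Definition \ref{def:zeros}), then both rates improve by the factor $N^{\alpha-\beta/2}$, up to logarithms. For $0<\beta\le1$, no estimator can guarantee a larger factor.
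\item Let $F=0$ and $\sigma=u$ (the hyperbolic Anderson model), with non-random $C^1$ initial data. If $u(0,x)\ne0$ at some $x$ closer than $\sqrt{\theta_1}\,T$ to the boundary, then, for every $\delta>0$, with probability one,
$$
\hat\theta_{1,N}-\theta_1=O(N^{-7/4+\delta}),\qquad
\hat\theta_{2,N}-\theta_2=O(N^{-3/4+\delta}).
$$
\end{enumerate}
\end{theorem}

Parts (1) and (2) contain the theorem of \cite{LL} and are proved in Section 3. Parts (3) and (4) are proved in Section 4, where (4) is also extended to Lipschitz $f$ and $g$ with $g(0)=0$. Section 2 describes the high-frequency energy of the solution.

We work on a stochastic basis $(\Omega,\mathcal F,\{\mathcal F_t\},\mathbb P)$ satisfying the usual conditions, with $\mathcal F=\mathcal F_T$. Put $a=\sqrt{\theta_1}$ and $\cO=(0,T)\times(0,\pi)$. The symbol $\iint$ denotes integration over $\cO$, and $|A|$ is the Lebesgue measure of a set $A$. The norms in $L_2((0,\pi))$, $L_2(\cO)$, and $L_p(\Omega)$ are $\|\cdot\|$, $\|\cdot\|_\cO$, and $\|\cdot\|_p$. The inner product in $L_2((0,\pi))$ is $(\cdot,\cdot)$, and $P_N$ is the orthogonal projection on $V_N=\operatorname{span}\{h_1,\dots,h_N\}$. Positive constants $c,C$ do not depend on $N$; in pathwise estimates they may be random. For a random matrix $S$, we say that $\xi_N\to\cN(0,S)$ \emph{stably} if
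$$
\bE\big(\eta\, e^{iw^\top\xi_N}\big)\to\bE\big(\eta\, e^{-w^\top Sw/2}\big)
$$
for all vectors $w$ and bounded random variables $\eta$.

\section{Stochastic Wave Equation with Multiplicative Noise}

\begin{definition}
A solution of \eqref{eq} is a random field whose Fourier coefficients $u_k$, together with some processes $v_k$, are continuous and adapted and satisfy
\begin{equation}\label{modes}
du_k=v_k\,dt,\qquad dv_k=\big(-\theta_1k^2u_k+\theta_2v_k+(F,h_k)\big)dt+dM_k,
\end{equation}
where $M_k(t)=\int_0^t\int_0^\pi\sigma(s,y)h_k(y)W(ds,dy)$.
\end{definition}

We are given a solution, and assume throughout that, with probability one,
\begin{equation}\label{A1}
\sigma\in L_\infty(\cO)\setminus\{0\},\quad F\in L_2(\cO),\quad
\sum_{k\ge1}\big(k^2u_k^2(0)+v_k^2(0)\big)<\infty.
\end{equation}
The fields $F$ and $\sigma$ may depend on $u$ in any predictable way. Existence for Lipschitz coefficients is recalled in Section 4.

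Extend $\sigma^2$ to an even $2\pi$-periodic function of $x$, and define
\begin{equation}\label{energy}
\cE(t,x)=\frac1{4\pi}\int_0^te^{\theta_2r}\big(\sigma^2(t-r,x+ar)+\sigma^2(t-r,x-ar)\big)dr.
\end{equation}
This is the energy brought to $(t,x)$ along the two characteristics, reflected at the boundary. By \eqref{A1}, $\cE$ is bounded and $\iint\cE>0$. Define also
$$
X(t,x)=\frac1{\sqrt N}\sum_{k=1}^N\begin{pmatrix}-k^2u_k(t)/N\\ v_k(t)\end{pmatrix}h_k(x),
\qquad \Gamma=\operatorname{diag}\Big(\frac1{3\theta_1},1\Big),
$$
and, for $1\le m\le N/3$, the projection $\Pi_m=P_{N-m}-P_{2m}$. Dependence of fields on $N$ is not shown.

The next theorem is a local form of equipartition of energy. The link between equipartition and Fisher information was pointed out, for additive noise, by Ziebell \cite{Z}.

\begin{theorem}\label{th:energy}
With probability one, $\iint XX^\top\to\Gamma\iint\cE$. If $m$ is fixed, $1<q<\infty$, and $\phi$ is a random element of $L_q(\cO)$, not necessarily adapted, then, in probability,
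$$
\iint\phi\, XX^\top\to\Gamma\iint\phi\,\cE,\qquad \iint\phi\, X\to0,\qquad \|X-\Pi_mX\|_\cO\to0.
$$
\end{theorem}

The proof needs some preparation. Let $\chi_k$ solve $\chi''-\theta_2\chi'+a^2k^2\chi=0$, $\chi(0)=0$, $\chi'(0)=1$. For large $k$ we have $\chi_k(r)=e^{\theta_2r/2}\sin(\ell_kr)/\ell_k$, where $\ell_k=(a^2k^2-\theta_2^2/4)^{1/2}=ak+O(1/k)$. Hence, uniformly in $k\ge1$ and $r\in[0,T]$,
\begin{equation}\label{chi}
\begin{split}
k\chi_k(r)&=a^{-1}e^{\theta_2r/2}\sin(akr)+O(1/k),\\
\chi_k'(r)&=e^{\theta_2r/2}\cos(akr)+O(1/k).
\end{split}
\end{equation}
Variation of parameters in \eqref{modes} gives $X=Y+Z$, where
\begin{gather*}
Y(t,x)=\int_0^t\!\!\int_0^\pi G(t-s,x,y)\sigma(s,y)W(ds,dy),\\
G(r,x,y)=\frac1{\sqrt N}\sum_{k=1}^N\begin{pmatrix}-k^2\chi_k(r)/N\\ \chi_k'(r)\end{pmatrix}h_k(x)h_k(y),
\end{gather*}
and the $k$th Fourier coefficient of $Z(t,\cdot)$ is bounded by $CN^{-1/2}c_k$, with
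$$
c_k=k|u_k(0)|+|v_k(0)|+\int_0^T|(F,h_k)|\,dt.
$$
Since $\sum c_k^2<\infty$, we have $N^{-1/2}\sum_{k\le N}c_k\to0$. Thus, with probability one and uniformly in $m$,
\begin{equation}\label{Z}
\sup_\cO\big(|Z|+|\Pi_mZ|\big)\to0.
\end{equation}
By \eqref{chi}, the integrals $\int|G|^2dx$ and $\int|G|^2dy$ are uniformly bounded, and each component $G_i(r,\cdot,\cdot)$ is the kernel of an operator on $L_2((0,\pi))$ of norm at most $CN^{-1/2}$. Put
$$
\Sigma(t,x)=\int_0^t\!\!\int_0^\pi(GG^\top)(r,x,y)\,\sigma^2(t-r,y)\,dy\,dr,
$$
so that $|\Sigma|\le C\|\sigma\|_{L_\infty}^2$.

\begin{lemma}\label{lem:mom}
Suppose that $|\sigma|\le K$ for a non-random $K$. There is a number $C=C(K,T,\theta)$ such that, for all $t,x$, all $p\ge2$, and all non-random $\phi\in L_2((0,\pi))$,
\begin{gather}
\|Y(t,x)\|_p\le C\sqrt p,\qquad \|(Y-\Pi_mY)(t,x)\|_p\le C\sqrt{pm/N},\label{m1}\\
\|(Y(t,\cdot),\phi)\|_p\le C\sqrt{p/N}\,\|\phi\|,\label{m2}\\
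\Big\|\int_0^\pi\phi(x)(YY^\top-\Sigma)(t,x)\,dx\Big\|_p\le CpN^{-1/2}\|\phi\|.\label{m3}
\end{gather}
\end{lemma}

\begin{proof}
A continuous local martingale $M$ with $M_0=0$ satisfies $\|M_t\|_p^2\le4p\|\langle M\rangle_t\|_{p/2}$ for $p\ge2$; see \cite{CK}. The brackets of the three stochastic integrals in \eqref{m1} and \eqref{m2} are at most $C$, $Cm/N$, and $C\|\phi\|^2/N$. This proves those bounds.

Fix $t$ and let $Y^s(x)$, $s\le t$, be the integral defining $Y(t,x)$, taken over $[0,s]$. It is a martingale in $s$, and $\|Y^s(x)\|_p\le C\sqrt p$. By the It\^o formula,
$$
(Y_iY_j-\Sigma_{ij})(t,x)=\int_0^tY^s_i(x)\,dY^s_j(x)+\int_0^tY^s_j(x)\,dY^s_i(x).
$$
Multiply by $\phi(x)$ and integrate in $x$; the integrals can be interchanged because all sums over $k$ are finite. The first term becomes a stochastic integral with bracket
$$
\int_0^t\big\|\sigma(s,\cdot)\,G_j(t-s)(\phi Y_i^s)\big\|^2ds\le\frac CN\int_0^t\!\!\int_0^\pi\phi^2(x)|Y^s(x)|^2dx\,ds.
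$$
By the Minkowski inequality, the $L_{p/2}(\Omega)$ norm of the right side is at most $Cp\|\phi\|^2/N$. The second term is symmetric, and \eqref{m3} follows.
\end{proof}

\begin{lemma}\label{lem:trans}
With probability one, $\Sigma\to\Gamma\cE$ in $L_1(\cO)$. If $\sigma$ is continuous on $\overline\cO$, the convergence is uniform on compact subsets of $[0,T]\times(0,\pi)$.
\end{lemma}

\begin{proof}
The argument is pathwise. Assume first that $\sigma$ is continuous, and let
$$
\Phi(z)=\frac1{\sqrt N}\sum_{k=1}^N\Big(-\frac k{aN}\sin kz,\ \cos kz\Big)^\top.
$$
Orthogonality and summation by parts give
\begin{equation}\label{Phi}
\int_{-\pi}^\pi\Phi\Phi^\top dz\to\pi\Gamma,\qquad |\Phi(z)|\le\frac C{\sqrt N\,|\sin(z/2)|}.
\end{equation}
By \eqref{chi}, up to an error whose norm in $L_2(dy)$ is uniformly $O(N^{-1/2})$, the kernel $G(r,x,y)$ equals
$$
\frac{e^{\theta_2r/2}}{2\pi}\big(\Phi(ar+x-y)+\Phi(ar-x+y)-\Phi(ar+x+y)-\Phi(ar-x-y)\big).
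$$
This function is odd in $y$, so the inner integral in $\Sigma$ is half of the integral over $(-\pi,\pi)$. The four terms concentrate at the points $y=\pm x\pm ar$ modulo $2\pi$.

Let $\eta\le x\le\pi-\eta$. Outside a set of $r$ of measure $O(\eta)$, the numbers $ar$ and $x\pm ar$ are at distance at least $\eta$ from $\pi\mathbb Z$, so the four points are $2\eta$-separated. For such $r$, \eqref{Phi} shows that products of different terms contribute $o(1)$, and that the inner integral converges uniformly to
$$
\frac12\cdot\frac{e^{\theta_2r}}{4\pi^2}\cdot\pi\Gamma\cdot2\big(\sigma^2(t-r,x+ar)+\sigma^2(t-r,x-ar)\big).
$$
The remaining $r$ contribute $O(\eta)$. Letting $\eta\to0$ proves the second assertion, and the first follows by bounded convergence.

The linear maps $\sigma^2\mapsto\Sigma$ and $\sigma^2\mapsto\cE$ are bounded on $L_1(\cO)$, uniformly in $N$, because $\int|G|^2dx\le C$. The first assertion therefore extends to all $\sigma$ by density.
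\end{proof}

\begin{proof}[Proof of Theorem \ref{th:energy}]
By \eqref{Z}, it is enough to consider $Y$. On the event $\{\|\sigma\|_{L_\infty}\le K\}$, replacing $\sigma$ by $\sigma1_{\{|\sigma|\le K\}}$ does not change $Y$, $\Sigma$, or $\cE$. These events exhaust $\Omega$, so we may assume $|\sigma|\le K$.

The first claim follows from Lemma \ref{lem:trans}, \eqref{m3} with $p=4$ and $\phi=1$, and the Borel--Cantelli lemma. The last follows from \eqref{m1}. The two claims involving $\phi$ follow from \eqref{m2}, \eqref{m3}, and Lemma \ref{lem:trans} when $\phi$ is bounded and non-random, and hence when $\phi$ takes finitely many such values. Elements of this kind approximate every random element of $L_q(\cO)$ in probability. By \eqref{m1}, $|Y|^2$ is bounded in probability in $L_{q/(q-1)}(\cO)$, so the H\"older inequality completes the proof.
\end{proof}

\section{Estimating the Coefficients by Weighted Least Squares}

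The observations determine $v_k=u_k'$, $k\le N$, and the quadratic covariations of these processes. For almost all $t$ they therefore determine the operator $Q(t)=P_N\sigma^2(t,\cdot)P_N$ on $V_N$, because
$$
(Q(t)h_k,h_l)=\frac d{dt}\langle v_k,v_l\rangle_t.
$$
Let $\eps_N=\exp(-\log^2N)$ and $\Psi_i=(Q+\eps_N)^{-1}X_i$, $i=1,2$. With $\Psi=(\Psi_1,\Psi_2)^\top$, define
\begin{equation}\label{est}
J_N=\iint\Psi X^\top,\qquad
\hat\theta_N=D_N^{-1}J_N^{-1}\sum_{k=1}^N\int_0^T(\Psi(t,\cdot),h_k)\,dv_k(t),
\end{equation}
and put $\hat\theta_N=0$ if $J_N$ is singular. If $\sigma$ is constant, the weight is a scalar and cancels, leaving the estimator of \cite{LL}.

For every square-integrable $V_N$-valued function $\psi$,
\begin{equation}\label{key}
\iint\psi X=\iint(\sigma^2+\eps_N)\psi\Psi;\quad\text{in particular,}\quad
J_N=\iint(\sigma^2+\eps_N)\Psi\Psi^\top.
\end{equation}
When $J_N$ is invertible, \eqref{modes} gives
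\begin{equation}\label{err}
\begin{gathered}
D_N(\hat\theta_N-\theta)=J_N^{-1}(\xi_N+R_N),\\
\xi_N=\iint\sigma\Psi\,W(dt,dx),\qquad R_N=\iint\Psi F.
\end{gathered}
\end{equation}
Denote by $\lambda_N$ the smallest eigenvalue of $J_N$, and introduce the condition
\begin{equation}\label{A2}
F=\sigma b,\qquad b\in L_2(\cO)\ \text{with probability one}.
\end{equation}
It follows from \eqref{A1} if $|\sigma|$ is bounded away from zero.

\begin{theorem}\label{th:main}
Assume \eqref{A1} and \eqref{A2}.
\begin{enumerate}
\item With probability one, $\liminf\lambda_N>0$ and
\begin{equation}\label{as}
D_N(\hat\theta_N-\theta)=O(\lambda_N^{-1/2}\log N).
\end{equation}
\item Suppose that, for some $q>2$, $1/\sigma\in L_q(\cO)$ with probability one, and put $\cI=\iint\cE/\sigma^2$. Then, stably,
$$
D_N(\hat\theta_N-\theta)\to\cN\big(0,(\cI\Gamma)^{-1}\big),\qquad
J_N^{1/2}D_N(\hat\theta_N-\theta)\to\cN(0,I).
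$$
\item If, in addition, $F=0$ and both $\sigma$ and the initial data are non-random, then the model is locally asymptotically normal, with normalization $D_N$ and information matrix $\cI\Gamma$, and $\hat\theta_N$ is a best regular estimator.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) In the sense of quadratic forms,
$$
(1+\|\sigma\|_{L_\infty}^2)^{-1}\iint XX^\top\le J_N\le\eps_N^{-1}\iint XX^\top.
$$
By Theorem \ref{th:energy}, $\liminf\lambda_N>0$ and $\log\det(I+J_N)=O(\log^2N)$. The bracket $S_N=\iint\sigma^2\Psi\Psi^\top$ of $\xi_N$ satisfies $S_N\le J_N$, so $I+S_N\le(1+\lambda_N^{-1})J_N$. Theorem B in the Appendix now gives
\begin{equation}\label{xi}
|J_N^{-1/2}\xi_N|=O(\log N).
\end{equation}
For every $w\in\bR^2$, \eqref{A2} gives $|w^\top R_N|\le\|b\|_\cO(w^\top J_Nw)^{1/2}$. Hence $|J_N^{-1/2}R_N|\le\|b\|_\cO$, and \eqref{as} follows from \eqref{err}.

(2) We first show that
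\begin{equation}\label{approx}
\|\sigma\Psi-X/\sigma\|_\cO^2+\eps_N\|\Psi\|_\cO^2\to0\quad\text{in probability}.
\end{equation}
By \eqref{key}, $\Psi_i$ minimizes
$$
\mathcal L(\psi)=\|\sigma\psi-X_i/\sigma\|_\cO^2+\eps_N\|\psi\|_\cO^2
$$
over $V_N$-valued $\psi$. Let $\phi$ be a polynomial in $t$ and $\cos x$, with rational coefficients and of degree at most $m$. Then $\psi=\phi\,\Pi_mX_i$ is $V_N$-valued, and
$$
\sigma\psi-X_i/\sigma=(\sigma\phi-1/\sigma)X_i+\sigma\phi\,(\Pi_mX_i-X_i).
$$
By Theorem \ref{th:energy}, $\mathcal L(\psi)\to\Gamma_{ii}\iint(\sigma\phi-1/\sigma)^2\cE$ in probability. Since $\sigma$ is bounded and non-zero almost everywhere, the functions $\sigma\phi$ are dense in $L_2(\cO)$. Enumerate the polynomials $\phi$. The minimum of the first $n$ limits then tends to zero with probability one as $n\to\infty$, which proves \eqref{approx}.

Combining \eqref{key} and \eqref{approx} with Theorem \ref{th:energy}, we obtain, in probability,
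$$
J_N\to\cI\Gamma,\qquad
\int_0^t\!\!\int_0^\pi\sigma^2\Psi\Psi^\top\to\Gamma\int_0^t\!\!\int_0^\pi\frac{\cE}{\sigma^2},\qquad
\iint\sigma\Psi\phi\to0
$$
for every $t$ and every random $\phi\in L_2(\cO)$. For the last limit, note that $\phi/\sigma\in L_{2q/(q+2)}(\cO)$ and $2q/(q+2)>1$. Taking $\phi=b$ gives $R_N\to0$. Theorem A in the Appendix gives $\xi_N\to\cN(0,\cI\Gamma)$ stably. Both assertions follow from \eqref{err}.

(3) For almost all $t$ the operator $Q(t)$ is invertible, and
\begin{equation}\label{var}
(Q^{-1}X_i,X_i)=\sup_{0\ne\psi\in V_N}\frac{(\psi,X_i)^2}{\|\sigma\psi\|^2}\le\|X_i/\sigma\|^2.
\end{equation}
The right side is integrable in $t$ on every continuous trajectory. By the Girsanov theorem, the laws $\mathbf P^N_\theta$ of the observations are equivalent, and
\begin{equation}\label{lik}
\log\frac{d\mathbf P^N_{\theta+D_N^{-1}w}}{d\mathbf P^N_\theta}=w^\top\xi_N^0-\frac12w^\top J_N^0w,
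\end{equation}
where the superscript means that $\eps_N$ is replaced by $0$. The proof of \eqref{approx} remains valid after this replacement. Hence $J_N^0\to\cI\Gamma$ and $\|\sigma\Psi^0-\sigma\Psi\|_\cO\to0$, and so $\xi_N^0-\xi_N\to0$, all in probability. As $\cI$ is non-random, this is local asymptotic normality. It also shows that $D_N(\hat\theta_N-\theta)-(\cI\Gamma)^{-1}\xi_N^0\to0$ in probability, which characterizes best regular estimators; see \cite[Chapter 8]{vdV}.
\end{proof}

\begin{remark}
For $\sigma=1$ we get $\cI=\frac12\int_0^T\int_0^te^{\theta_2r}dr\,dt$, the constant $C(\theta_2,T)$ of \cite{LL}. This is the least favorable time-independent amplitude. Indeed, for $\sigma=\sigma(x)$ as in (2), the Jensen inequality gives
$$
\cI=\frac1{4\pi}\int_0^T\!\!\int_0^te^{\theta_2r}\int_{-\pi}^\pi\frac{\sigma^2(x+ar)}{\sigma^2(x)}\,dx\,dr\,dt\ge C(\theta_2,T).
$$
\end{remark}

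\begin{remark}\label{rem:LL}
The estimator of \cite{LL} is \eqref{est} with $\Psi=X$. Under \eqref{A1} alone, Theorems \ref{th:energy} and A show that its error, multiplied by $D_N$, converges stably to
$$
\cN\Big(0,\ \frac{\iint\sigma^2\cE}{(\iint\cE)^2}\,\Gamma^{-1}\Big).
$$
This limit is non-degenerate whenever $\sigma$ is continuous. The faster rates in the next section are therefore due to the weights.
\end{remark}

\section{Estimating the Coefficients When the Noise Has Zeros}

Waves carry energy to places where the noise vanishes, so the integral $\iint\cE/\sigma^2$ can diverge. The following definition measures the divergence.

\begin{definition}\label{def:zeros}
Let $0\le\beta<2\alpha$. The field $\sigma$ has zeros of type $(\alpha,\beta)$ if, with probability one, it is continuous on $\overline\cO$ and there exist numbers $c,L>0$ and a compact set $\cK\subset\cO\cap\{\cE>0\}$, all possibly random, such that the sets
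$$
A_r=\big\{(t,x)\in\cK:\ |\sigma(t,y)|\le L(r+|x-y|)^\alpha\ \text{for all }y\in[0,\pi]\big\}
$$
satisfy $|A_r|\ge cr^\beta$ for all sufficiently small $r>0$.
\end{definition}

For example, $\sigma=|x-1|^\alpha$, $\alpha>1/2$, has zeros of type $(\alpha,1)$. A continuous $\sigma$ vanishing on an open set where $\cE>0$ has zeros of type $(\alpha,0)$ for every $\alpha$.

\begin{theorem}\label{th:fast}
Let $\kappa=\alpha-\beta/2>0$.
\begin{enumerate}
\item If \eqref{A1} and \eqref{A2} hold and $\sigma$ has zeros of type $(\alpha,\beta)$, then, with probability one,
$$
D_N(\hat\theta_N-\theta)=O\big(N^{-\kappa}(\log N)^{1+3\kappa}\big).
$$
\item Let $0<\beta\le1$, and let $F$ and the initial data be zero. There is a non-random $\sigma$ with zeros of type $(\alpha,\beta)$ for which the following holds. For every $\theta$ and $i\in\{1,2\}$, there exist $c>0$ and $\theta^N\to\theta$ such that, for large $N$, every estimator $T_N$ of the $i$th parameter satisfies
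$$
\max_{\vartheta\in\{\theta,\theta^N\}}\mathbf P^N_\vartheta\big(N^\kappa(D_N)_{ii}\,|T_N-\vartheta_i|\ge c\big)\ge\frac14.
$$
\end{enumerate}
\end{theorem}

\begin{proof}
(1) Put $m=\lfloor N/\log^3N\rfloor$. By \eqref{as}, it is enough to show that, with probability one,
\begin{equation}\label{lam}
\lambda_N\ge c\,m^{2\alpha-\beta}\quad\text{for all large }N.
\end{equation}

\emph{Step 1: energy at the scale $1/m$.} Fix an integer $j>\alpha+1/2$ and let $n=\lfloor m/j\rfloor$. Let $\rho_m(z)$ be the Jackson kernel, that is, the multiple of $(\sin(nz/2)/\sin(z/2))^{2j}$ with integral one over $(-\pi,\pi)$. For $x,y\in[0,\pi]$, put $\rho(x,y)=\rho_m(x-y)+\rho_m(x+y)$. This function is symmetric, is a cosine polynomial of degree at most $m$ in $y$, and satisfies
\begin{equation}\label{rho}
\int_0^\pi\rho(x,y)\,dy=1,\qquad 0\le\rho(x,y)\le Cm(1+m|x-y|)^{-2j}.
\end{equation}
In particular, $\|\rho(x,\cdot)\|^2\le Cm$. Define
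\begin{align*}
\Theta(t,x)={}&\Big|\int_0^\pi\rho(x,y)(YY^\top-\Sigma)(t,y)\,dy\Big|\\
&+\int_0^\pi\rho(x,y)|Y-\Pi_mY|^2(t,y)\,dy,
\end{align*}
and let $E_N\subset\cO$ be the set where $\Theta>(\log N)^{-1/4}$.

To estimate $|E_N|$ we may assume $|\sigma|\le K$, as in the proof of Theorem \ref{th:energy}. Lemma \ref{lem:mom} gives $\|\Theta(t,x)\|_p\le Cp(\log N)^{-3/2}$. The Markov inequality with $p=\log N$ yields
$$
\bE|E_N|\le\pi T\big(C(\log N)^{-1/4}\big)^{\log N},
$$
which decays faster than every power of $N$. Hence $|E_N|=o(N^{-\beta})$ with probability one.

From now on we argue pathwise. For large $N$, the set $A=A_{1/m}\setminus E_N$ satisfies $|A|\ge cm^{-\beta}$. By \eqref{Z}, \eqref{rho}, Lemma \ref{lem:trans}, and the continuity of $\cE$, uniformly in $(t,x)\in A$,
\begin{equation}\label{loc}
\begin{gathered}
\int_0^\pi\rho(x,y)XX^\top(t,y)\,dy=\Gamma\cE(t,x)+o(1),\\
\int_0^\pi\rho(x,y)|X-\Pi_mX|^2(t,y)\,dy=o(1).
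\end{gathered}
\end{equation}

\emph{Step 2: a test function concentrated near the zeros.} For a unit vector $w\in\bR^2$, put
$$
\phi(t,y)=\int_0^\pi1_A(t,x)\rho(x,y)\,dx,\qquad \psi=\phi\,w^\top\Pi_mX.
$$
Then $0\le\phi\le1$, and $\psi(t,\cdot)$ is a combination of $h_k$, $m<k\le N$. The function $\psi$ need not be adapted, because \eqref{key} is a pathwise identity. Since $\cE$ is bounded away from zero on $\cK$, \eqref{loc} and the Fubini theorem give, uniformly in $w$,
$$
\iint\psi\,w^\top X\ge c|A|,\qquad \iint\phi\,(w^\top\Pi_mX)^2\le C|A|.
$$
By \eqref{rho} and the definition of $A_{1/m}$,
$$
\sigma^2(t,y)\phi(t,y)\le L^2\int_0^\pi\rho(x,y)\big(m^{-1}+|x-y|\big)^{2\alpha}dx\le Cm^{-2\alpha}.
$$
Also $\eps_N\le m^{-2\alpha}$ for large $N$. Therefore $\iint(\sigma^2+\eps_N)\psi^2\le Cm^{-2\alpha}|A|$. By \eqref{key} and the Cauchy--Schwarz inequality,
$$
w^\top J_Nw\ge\frac{\big(\iint\psi\,w^\top X\big)^2}{\iint(\sigma^2+\eps_N)\psi^2}\ge c\,m^{2\alpha}|A|,
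$$
which proves \eqref{lam}.

(2) If $\beta=1$, let $\mathcal C=\{1\}$. Otherwise, let $\mathcal C\subset[1,2]$ be the symmetric Cantor set with two pieces and contraction ratio $2^{-1/(1-\beta)}$. In both cases, the $r$-neighborhood of $\mathcal C$ has measure comparable to $r^\beta$ for $r\le\pi$. Moreover, every interval $\Delta\subset[0,\pi]$ contains an interval $\Delta'$ of length $c_0|\Delta|$ at distance at least $c_0|\Delta|$ from $\mathcal C$, where $c_0>0$ depends only on $\beta$. Take $\sigma(x)=\operatorname{dist}(x,\mathcal C)^\alpha$. Then $\cE>0$ on $\cO$, and $\sigma$ has zeros of type $(\alpha,\beta)$.

We need an inequality of Logvinenko--Sereda type. Divide $[0,\pi]$ into $10N$ equal intervals $\Delta$. For $\psi\in V_N$ and $x,y\in\Delta$, we have $\psi^2(x)\le2\psi^2(y)+2|\Delta|\int_\Delta(\psi')^2$. Average over $y\in\Delta'$, integrate over $x\in\Delta$, and sum over $\Delta$. Since $\|\psi'\|\le N\|\psi\|$,
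$$
\|\psi\|^2\le\frac2{c_0}\sum_\Delta\int_{\Delta'}\psi^2+\frac{\pi^2}{50}\|\psi\|^2.
$$
On each $\Delta'$ we have $\sigma\ge cN^{-\alpha}$, so $\int_0^\pi(\sigma^2+N^{-2\alpha})\psi^2\le C\|\sigma\psi\|^2$. Here $X=Y$, and the equality in \eqref{var}, together with \eqref{m1}, gives
$$
\bE(J_N^0)_{ii}\le C\int_0^\pi\frac{dx}{\sigma^2+N^{-2\alpha}}\le C\sum_{l\ge0}(2^l/N)^{\beta-2\alpha}\le CN^{2\kappa}.
$$
Obtain $\theta^N$ by adding $2cN^{-\kappa}/(D_N)_{ii}$ to the $i$th coordinate of $\theta$. The operator $Q$ is constant and invertible, so \eqref{lik} applies. The Kullback--Leibler divergence of $\mathbf P^N_\theta$ from $\mathbf P^N_{\theta^N}$ is $2c^2N^{-2\kappa}\bE(J_N^0)_{ii}$, which is at most $1/2$ for small $c$. By the Pinsker inequality, the total variation distance is at most $1/2$. The two events $\{N^\kappa(D_N)_{ii}|T_N-\vartheta_i|<c\}$ are disjoint, and the claim follows.
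\end{proof}

We now turn to the equation with $F=f(u)$ and $\sigma=g(u)$. Assume that $f,g$ are Lipschitz and that the initial data $u^0=u(0,\cdot)\in C^1([0,\pi])$ and $v^0=u_t(0,\cdot)\in C([0,\pi])$ are non-random, with $u^0(0)=u^0(\pi)=0$. The substitution $U=e^{-\theta_2t/2}u$ removes the damping:
\begin{gather*}
U_{tt}=a^2U_{xx}+\tilde F+\tilde\sigma\dot W,\\
\tilde F=\tfrac14\theta_2^2U+e^{-\theta_2t/2}f(u),\qquad \tilde\sigma=e^{-\theta_2t/2}g(u).
\end{gather*}
The following standard facts come from Picard iteration in the d'Alembert formula; see \cite{CN,W}. There is a unique continuous solution. The value $u(t,x)$ is measurable with respect to the noise in the cone $\{(s,y):|x-y|\le a(t-s)\}$. For every $p$,
$$
\|u(t,x)-u(s,y)\|_p\le C_p(|t-s|+|x-y|)^{1/2},
$$
so $u$ is H\"older continuous on $\overline\cO$ of every order $\gamma<1/2$.

If $g$ has no zeros, Theorem \ref{th:main}(2) applies. If $g(0)=0$, the boundary condition itself produces enough zeros to change the rate. To cover every $f$, we also introduce a modified estimator $\check\theta_N$. It is defined by \eqref{est} with $\eps_N=1/N$, using only the modes $m<k\le N$ in $X$, $Q$, and the sum, where $m=\lfloor N/\log^3N\rfloor$.

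\begin{theorem}\label{th:ham}
Suppose that $|g(z)|\le C|z|^\nu$ for some $\nu\ge1$, and that $g(u^0(x))\ne0$ for some $x$ with $\min(x,\pi-x)<aT$. Then $\sigma=g(u)$ has zeros of type $(\nu\gamma,\gamma)$ for every $0<\gamma<1/2$. For every $\delta>0$, with probability one,
\begin{align*}
D_N(\hat\theta_N-\theta)&=O\big(N^{-(2\nu-1)/4+\delta}\big)&&\text{if }|f|\le C|g|,\\
D_N(\check\theta_N-\theta)&=O\big(N^{-1/4+\delta}\big)&&\text{for every Lipschitz }f.
\end{align*}
\end{theorem}

\begin{proof}
By continuity and the symmetry $x\mapsto\pi-x$, we may assume that $g(u^0)\ne0$ on an interval $[x_1,x_1+3l]\subset(0,\min(\pi,aT))$, $l>0$. In particular, \eqref{A1} holds.

\emph{Step 1: the solution along a characteristic.} We use the martingale structure of the equation in characteristic coordinates, an idea found in \cite{CN,W}. Fix $\tau$ with $a\tau\in[x_1,x_1+l]$, and put $\zeta(z)=U(\tau+z/a,z)$ for $0\le z\le l$. This is the solution along the characteristic leaving the boundary at time $\tau$. Since $a\tau+2z<\pi$, only the reflection at $x=0$ enters the d'Alembert formula:
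\begin{align*}
\zeta(z)={}&\frac{u^0(a\tau+2z)-u^0(a\tau)}2+\frac1{2a}\int_{a\tau}^{a\tau+2z}\Big(v^0-\frac{\theta_2}2u^0\Big)dy\\
&+\frac1{2a}\int_{\Delta_z}\tilde F\,dy\,ds+\frac1{2a}\int_{\Delta_z}\tilde\sigma\,W(ds,dy),
\end{align*}
where
$$
\Delta_z=\{(s,y):\ s>0,\ y>a|\tau-s|,\ y+as<a\tau+2z\}.
$$
Let $\{\mathcal G_z\}$ be the augmented filtration generated by the noise on $\cO\cap\{y+as\le a\tau+2z\}$. The values of $u$ on this set are $\mathcal G_z$-measurable. The first three terms of $\zeta$ are therefore adapted and continuously differentiable in $z$.

The last term is a continuous $\mathcal G_z$-martingale with bracket $(2a)^{-2}\int_{\Delta_z}\tilde\sigma^2$. To see this, divide the plane into cells by a fine grid of characteristics. On each cell $B\subset\cO$, replace $\tilde\sigma$ by its value $\sigma_B$ at the earliest vertex; on the other cells, replace it by zero. That vertex minimizes both $s$ and $y+as$ over the cell. Hence the It\^o integral of the new field is $\sum_B\sigma_BW(B\cap\Delta_z)$, and this sum is a continuous $\mathcal G_z$-martingale with bracket $\sum_B\sigma_B^2|B\cap\Delta_z|$. As the mesh tends to zero, the new fields converge to $\tilde\sigma$ in $L_2(\Omega\times\cO)$, which proves the claim.

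Thus $\zeta$ is an It\^o process with $\zeta(0)=0$, continuous drift, and
$$
\frac{d\langle\zeta\rangle_z}{dz}=\frac1{2a^2}\int_0^{\tau+z/a}\tilde\sigma^2(s,a\tau+2z-as)\,ds.
$$
This derivative is continuous. It is strictly positive on $[0,l]$, because the integrand at $s=0$ equals $g^2(u^0(a\tau+2z))>0$.

\emph{Step 2: the measure of the set where $u$ is small.} Stop $\zeta$ at $l$ or, if earlier, when the integral of the squared drift divided by $d\langle\zeta\rangle_z/dz$ reaches one. This stopping time is positive. By the Girsanov and Dambis--Dubins--Schwarz theorems, under an equivalent measure the stopped process is a Brownian motion started at zero and run with the clock $\langle\zeta\rangle$. Brownian local time at zero is continuous, starts from zero, and is positive at all positive times. Since $d\langle\zeta\rangle_z/dz$ is bounded and $|u|\le C|U|$, it follows that, with probability one,
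$$
\Lambda_n(\tau)=\liminf_{\eta\to0}\frac1\eta\,\big|\{z\in[1/n,l]:\ |u(\tau+z/a,z)|\le\eta\}\big|
$$
is positive for some integer $n$.

By the Fubini theorem, with probability one this holds for almost all $\tau$, and so $\int\Lambda_n(\tau)\,d\tau>0$ for some random $n$. Let
$$
\cK=\{(\tau+z/a,z):\ x_1\le a\tau\le x_1+l,\ 1/n\le z\le l\}.
$$
This is a compact subset of $\cO$. On it $\sigma(0,x+at)\ne0$, so $\cE>0$ by \eqref{energy}. The Fatou lemma gives
$$
\big|\{(t,x)\in\cK:\ |u(t,x)|\le\eta\}\big|\ge c\eta\quad\text{for all small }\eta>0.
$$
If $|u(t,x)|\le r^\gamma$, then H\"older continuity gives $|u(t,y)|\le C(r+|x-y|)^\gamma$, and hence $|\sigma(t,y)|\le L(r+|x-y|)^{\nu\gamma}$, for all $y$. Therefore $|A_r|\ge cr^\gamma$, and $\sigma$ has zeros of type $(\nu\gamma,\gamma)$.

\emph{Step 3: the rates.} If $|f|\le C|g|$, then \eqref{A2} holds. Apply Theorem \ref{th:fast}(1) with $\kappa=(2\nu-1)\gamma/2$, and take $\gamma$ close to $1/2$.

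For $\check\theta_N$ we may take $\nu=1$, because $g$ is Lipschitz and $g(0)=0$. Let $\Psi,J_N,\lambda_N,\xi_N,R_N$ now refer to this estimator. Identity \eqref{err} is unchanged, and \eqref{key} holds for $\psi$ spanned by $h_k$, $m<k\le N$. The test function used to prove \eqref{lam} is of this form, and $1/N\le m^{-2\gamma}$. Hence $\lambda_N\ge cm^\gamma$, and \eqref{xi} follows as before.

The odd periodic extension of $F(t,\cdot)$ is $\gamma$-H\"older apart from jumps on $\pi\mathbb Z$. Its modulus of continuity in $L_2$ is thus $O(h^\gamma)$, uniformly in $t$, and the Jackson inequality gives $\|F-P_mF\|_\cO\le Cm^{-\gamma}$. By \eqref{key},
$$
|w^\top R_N|\le\|w^\top\Psi\|_\cO\,\|F-P_mF\|_\cO\le CN^{1/2}m^{-\gamma}(w^\top J_Nw)^{1/2}.
$$
Consequently,
$$
D_N(\check\theta_N-\theta)=O\big(m^{-\gamma/2}(\log N+N^{1/2}m^{-\gamma})\big).
$$
Taking $\gamma$ close to $1/2$ completes the proof.
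\end{proof}

\begin{remark}
The case $f=0$, $g(z)=z$ is Theorem \ref{th:intro}(4). By Remark \ref{rem:LL}, the estimator of \cite{LL} has the exact rates $N^{3/2}$ and $N^{1/2}$ in this model. The lower bound in Theorem \ref{th:fast} concerns the class of all amplitudes of a given type. We do not prove that $7/4$ and $3/4$ are optimal for the Anderson model itself, and we do not obtain a limit distribution at the faster rates.
\end{remark}

\section*{Appendix}

Two known martingale results were used above. In both, $H_N$ are predictable $\bR^2$-valued fields, square-integrable over $\cO$ with probability one, and
$$
\xi_N=\iint H_N\,W(dt,dx),\qquad S_N=\iint H_NH_N^\top.
$$

\begin{thmA}[Stable Central Limit Theorem]
Suppose that, in probability, $\int_0^t\int_0^\pi H_NH_N^\top\to S(t)$ for every $t$, where $S$ is a continuous process, and $\iint H_N\phi\to0$ for every random element $\phi$ of $L_2(\cO)$. Then $\xi_N\to\cN(0,S(T))$ stably.
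\end{thmA}

\begin{proof}
Project a bounded martingale on the space of stochastic integrals with respect to $W$, and let $\phi$ be the integrand of the projection. The bracket of that martingale with $\int_0^t\int_0^\pi H_N\,W(ds,dx)$ is $\int_0^t\int_0^\pi H_N\phi$, which tends to zero. Continuous local martingales that are asymptotically orthogonal to all bounded martingales, and whose brackets converge to a continuous limit, converge stably to a conditionally Gaussian martingale with that limit as its bracket; see \cite[Theorem IX.7.3]{JS}.
\end{proof}

\begin{thmB}[Self-Normalized Bound]
With probability one, for all large $N$,
$$
\xi_N^\top(I+S_N)^{-1}\xi_N\le4\log N+\log\det(I+S_N).
$$
\end{thmB}

\begin{proof}
We use the method of mixtures \cite{dlP}. For every $w\in\bR^2$, we have $\bE\exp(w^\top\xi_N-w^\top S_Nw/2)\le1$. Integration in $w$ against the standard Gaussian measure gives
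$$
\bE\Big(\det(I+S_N)^{-1/2}\exp\big(\tfrac12\xi_N^\top(I+S_N)^{-1}\xi_N\big)\Big)\le1.
$$
The variable under the expectation exceeds $N^2$ with probability at most $N^{-2}$, and the Borel--Cantelli lemma applies.
\end{proof}

\end{document}
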